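# How Many Labels per Domain Does Multi-class Domain Generalization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In domain generalization, a classifier may use the marginal distribution of the data it is asked to label. Once the marginals are known, the existing multi-class bound for kernel classifiers needs only one labeled example from each training domain. We determine how far this extends to arbitrary families of predictors. Suppose a family with $c$ classes can be learned at rate $N^{-\theta}$ from $N$ domains with some fixed number of labels each. If $\theta>1/(k+1)$, then $k$ labels per domain suffice, and the number of domains needed does not depend on $c$. If $\theta\le 1/(k+1)$, the worst-case number of domains needed with $k$ labels each has exact order $(\log\log c/\log\log\log c)^{1/\theta}$, and with infinitely many classes learning can be impossible. At the usual rate $N^{-1/2}$, two labels per domain are therefore always enough, and one is not.

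## 1 Introduction

In domain generalization (DG), a learner is trained on data from several related classification problems and must then label data from a new one. Blanchard et al. (2011) let the classifier depend on the marginal distribution of the new data as well as on the point to be labeled. Deshmukh et al. (2019) analyzed kernel classifiers of this kind with $c$ classes and obtained a bound that grows logarithmically with $c$.

Their proof has a curious feature. Large training sets are needed only to estimate the marginals, which requires no labels. The rest of the bound holds with a single labeled example per domain. This matters when labels are expensive. If each domain is a person, for example, sensors may supply unlimited unlabeled data, while each person will answer only a question or two.

Is one label per domain always enough? Labels from the same domain are dependent, so it is natural to expect that spreading them over more domains can only help. We show that this expectation is false, and we find exactly what spreading the labels can cost in terms of $c$.

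### 1.1 Formal Problem Statement

Let $\mathcal X$ be a standard Borel space and $\mathcal Y$ a set of $c$ classes, where $c$ is finite or countably infinite. A domain is a distribution $P$ on $\mathcal X\times\mathcal Y$, with marginal $P_X\in\mathcal P_{\mathcal X}$. Domains are drawn from an unknown law $\mu$. A predictor is a map $f:\mathcal P_{\mathcal X}\times\mathcal X\to\mathcal Y$, and its risk is

$$\varepsilon(f)=\mathbb E_{P\sim\mu}\,P\big(f(P_X,X)\ne Y\big).$$

Let $P^1,\dots,P^N$ be iid from $\mu$. An *$(N,k)$-learner* receives each marginal $P^i_X$ and $k$ iid labeled examples from each $P^i$, and returns a predictor $\hat f$. For a nonempty family $\mathcal H$ of predictors, the minimax excess risk is

$$\mathcal E_k(N)=\inf_{(N,k)\text{-learners}}\ \sup_\mu\Big[\mathbb E\,\varepsilon(\hat f)-\inf_{h\in\mathcal H}\varepsilon(h)\Big].$$

We ask what a bound on $\mathcal E_n$ implies about $\mathcal E_k$ for $k<n$.

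**Remarks:** (1) Revealing the marginals models unlimited unlabeled data within each training domain. Every domain the learner sees counts toward $N$. (2) The law $\mu$ is arbitrary. (3) Learners may be randomized and may return predictors outside $\mathcal H$. Their predictions are assumed jointly measurable in the data, the random seed and the test input.

### 1.2 Related Problems

Thresholds on the number of examples per task are known in meta-learning (Aliakbarpour et al., 2024) and in identifying mixtures from grouped samples (Vandermeulen and Scott, 2019). The goal in those problems involves unobserved task-specific parameters. In DG the risk of every predictor is determined by the law of a single triple $(P_X,X,Y)$, so one label per domain raises no problem of identifiability.

With one label per domain, DG is supervised learning on $\mathcal P_{\mathcal X}\times\mathcal X$ under a restricted family of distributions, since the second coordinate must be drawn from the first. Hopkins et al. (2024) give a general reduction for such restricted families. In our setting it runs an $(m,n)$-learner on all $c^{mn}$ labelings of an unlabeled sample and validates the outputs. This adds $\epsilon$ to the excess risk and uses $O(mn\log c/\epsilon^2)$ domains with one label each. It is the best general bound for our question that we can extract from earlier work.

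### 1.3 Prior Work on Domain Generalization

The bounds of Blanchard et al. (2011, 2021) and Deshmukh et al. (2019) rest on uniform convergence over balls in a reproducing kernel Hilbert space. Dwork et al. (2025) characterize how many domains are needed for a classifier that ignores the marginal to perform well on most domains. To our knowledge, the number of labels per domain has not been studied for general families of marginal-dependent predictors.

### 1.4 Analysis of Multi-class Classification

Conventional multi-class learning is characterized by the DS dimension (Daniely and Shalev-Shwartz, 2014; Brukhim et al., 2022), and nearly optimal bounds free of $c$ are now known (Cohen et al., 2025; Pabbaraju, 2026). These do not answer our question. Theorem 3(b) implies that a family can be learnable in DG while having infinite DS dimension on $\mathcal P_{\mathcal X}\times\mathcal X$.

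We borrow several ideas from this literature. Reducing the label space to short lists is due to Brukhim et al. (2022), and Lemma 3 is a variant of the multiplicative-weights list construction of Cohen et al. (2025). Padding a sample with random labels appears in Raman et al. (2024). Labels that encode the target go back to Daniely et al. (2015). We combine them with the secret sharing of Shamir (1979). Secret sharing was used for a different multi-class lower bound by Jafar et al. (2025).

### 1.5 Summary of Contributions and Outline

We prove three results: (1) $k$ labels per domain suffice, for any number of classes, whenever the rate is $o(N^{-1/(k+1)})$; (2) at rate $N^{-\theta}$, one label per domain suffices with $O((\log\log c/\log\log\log c)^{1/\theta})$ domains, in place of $O(\log c)$; (3) the threshold in (1) and the dependence on $c$ in (2) are both sharp.

Section 2 describes the learners, Section 3 gives the results, and Section 4 constructs the hard families. The longer proofs are in the appendices.

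## 2 Reduction-Based Learning Algorithms

Both algorithms call a *base learner* that expects $n$ labels per domain. To *erase* a label means to replace it by an independent uniform element of $\mathcal Y$. If $c=\infty$, the replacement is uniform on a fixed set of $c'$ classes.

**Learning from $k$ labels.** Give each of the $N$ domains $n$ slots, and keep each slot independently with probability $\rho$. If some domain has more than $k$ kept slots, return an arbitrary predictor. Otherwise fill the kept slots with real examples, fill the others with fresh points from $P_X^i$ carrying erased labels, and run the base learner.

**Learning from one label.** Consider $M=N+1$ domains with one example $z_i=(x_i,y_i)$ each. A *decoder* has a prefix-free set of binary messages. Each message $w$ names a set $U(w)\subseteq[M]$, and some message names the empty set. The decoder computes a predictor $g_w$ from $w$, all $M$ marginals, the examples $(z_i)_{i\in U(w)}$, and a random seed common to all messages. Let

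$$\operatorname{err}(w)=\#\{i:\ i\in U(w)\ \text{ or }\ g_w(P^i_X,x_i)\ne y_i\},$$

and let $\operatorname{err}_{-i}(w)$ be the same count with index $i$ omitted.

Given $\gamma>0$, the learner inserts the test domain among the training domains at a uniformly random position $i$. It draws a message with $i\notin U(w)$, with probability proportional to $2^{-|w|}e^{-\gamma\operatorname{err}_{-i}(w)}$, and predicts with $g_w$. This combines transductive compression (Blum and Langford, 2003) with the exponential mechanism (McSherry and Talwar, 2007). The decoder is constructed in Appendix A.

## 3 Generalization Error Analysis

We use one assumption, with parameters $n\ge1$, $d\ge1$ and $\theta\in(0,1/2]$.

**A I** For every $m\ge1$ there is an $(m,n)$-learner whose expected excess risk over $\mathcal H$ is at most $d\,m^{-\theta}$ for every $\mu$.

Write $\Lambda(c)=\log\log c/\log\log\log c$.

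### 3.1 Main Results

**Theorem 1 (Bound free of the number of classes).** *For every $\mathcal H$, every $c\le\infty$ and all $n>k\ge1$,*

$$\mathcal E_k(N)\le 2\left[\binom n{k+1}\,N\,\mathcal E_n(N)^{k+1}\right]^{1/(k+2)}.$$

*In particular, $\mathcal E_n(N)=o(N^{-1/(k+1)})$ implies $\mathcal E_k(N)\to0$.*

**Theorem 2 (One label per domain).** *If A I holds and $16\le c<\infty$, then for all $N\ge2$,*

$$\mathcal E_1(N)\le C\left(\frac{\log\log c}{N^\theta\log N}+N^{-\theta/4}\right)^{1/3},$$

*where $C$ depends only on $n$, $d$ and $\theta$.*

**Theorem 3 (Lower bounds).** *Let $k\ge1$ and $0<\theta\le1/(k+1)$. There are $d_0,\kappa>0$, depending only on $k$ and $\theta$, with the following properties.*

*(a) For every sufficiently large finite $c$, some family satisfies A I with $n=k+1$ and $d=d_0$, and has $\mathcal E_k(N)\ge0.99$ for all $N\le\kappa\,\Lambda(c)^{1/\theta}$.*

*(b) For $c=\infty$, some family satisfies A I with $n=k+1$ and $d=d_0$, and has $\mathcal E_k(N)=1$ for every $N$.*

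*Both lower bounds hold even if some member of the family has zero risk.*

Together these determine the dependence on $c$.

**Corollary 1.** *Fix $n>k\ge1$, $\theta\in(0,1/2]$, $\epsilon\in(0,0.99)$ and a sufficiently large $d$. Let $N^*(c)$ be the least $N$ such that $\mathcal E_k(N)\le\epsilon$ for every family with $c$ classes that satisfies A I. As $c\to\infty$,*

$$N^*(c)=\begin{cases}O(1),&\theta>1/(k+1),\\ \Theta\big(\Lambda(c)^{1/\theta}\big),&\theta\le1/(k+1).\end{cases}$$

For the upper bound in the second case, use $\mathcal E_k\le\mathcal E_1$ and note that $N\ge A\Lambda(c)^{1/\theta}$, with $A\ge1$, gives $N^\theta\log N\ge A^\theta\log\log c$.

**Corollary 2.** *A family that is learnable at rate $N^{-1/2}$ with any fixed number of labels per domain is learnable with two, from a number of domains independent of $c$. With one label per domain, the worst-case number of domains has order $\Lambda(c)^2$.*

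**Remark 1.** The separation requires predictors that use the marginal. If all members of $\mathcal H$ ignore it, as in pooling, then $\mathcal E_1=\mathcal E_n$. To see this, present each example $(x_i,y_i)$ to an $(N,n)$-learner as a point-mass domain, and predict with $x\mapsto\hat f(\delta_x,x)$.

**Remark 2.** Below the threshold, additional labels do not change the order of $N^*(c)$. At rate $N^{-1/10}$, nine labels per domain give the same order as one, while ten remove the dependence on $c$.

### 3.2 Sketch of Proof

We first prove three lemmas and Theorem 1, and then outline the other two proofs.

**Lemma 1 (Erasure).** *Draw a domain $P$ and a function $\rho:\mathcal X\times\mathcal Y\to[0,1]$ from any joint law. Keep the label of each example $(X,Y)\sim P$ with probability $\rho(X,Y)$, and erase it otherwise. Run an $(m,n)$-learner with worst-case excess risk $\epsilon$ on $m$ independent such domains. If $c<\infty$, its output $g$ satisfies*

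$$\mathbb E\Big[\rho(X,Y)\big(\mathbf 1\{g(P_X,X)\ne Y\}-\mathbf 1\{h(P_X,X)\ne Y\}\big)\Big]\le\epsilon\qquad\text{for all }h\in\mathcal H,$$

*where $(P,\rho,X,Y)$ is a fresh draw. If $c=\infty$, the bound is $\epsilon+1/c'$.*

*Proof.* Erasure turns each domain into another domain with the same marginal, so the learner's guarantee applies. Erased labels contribute the same amount to the accuracy of every predictor if $c<\infty$, and an amount in $[0,1/c']$ otherwise. ∎

*Proof of Theorem 1.* The first algorithm of Section 2 reproduces the experiment of Lemma 1 with constant $\rho$, except on an event of probability at most $N\binom n{k+1}\rho^{k+1}$. Optimizing over base learners, and letting $c'\to\infty$ if necessary, gives

$$\mathcal E_k(N)\le\frac{\mathcal E_n(N)}\rho+N\binom n{k+1}\rho^{k+1}.$$

Choose $\rho\le1$ to make the two terms equal, or let $\rho\to0$ if $\mathcal E_n(N)=0$. ∎

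**Lemma 2 (Compression).** *For any decoder and any random message $w^*$, which may depend on the domains, the examples and the seed, the second algorithm of Section 2 satisfies*

$$\mathbb E\,\varepsilon(\hat f)\le\frac{\mathbb E\operatorname{err}(w^*)}M+\gamma+\frac{\mathbb E|w^*|}{\gamma M}.$$

*Proof.* Fix the $M$ domains, their examples and the seed. Let $\pi(w)=2^{-|w|}e^{-\gamma\operatorname{err}(w)}/Z$, where $Z$ normalizes. Let $p_i$ be the $\pi$-probability that $i$ is counted in $\operatorname{err}(w)$. When $i$ is the test position, the learner errs with probability at most

$$\frac{e^\gamma p_i}{e^\gamma p_i+1-p_i}\le p_i+\gamma,$$

because the logistic function is $1$-Lipschitz. The inequalities of Jensen and Kraft give

$$\gamma\sum_ip_i\le\log\mathbb E_\pi e^{\gamma\operatorname{err}}\le-\log Z\le\gamma\operatorname{err}(w^*)+|w^*|.$$

The domains are iid, so averaging over $i$ proves the claim. ∎

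Now fix $M$ marginals and write $g(i,x)$ for $g(P_X^i,x)$. Given $b>0$, a distribution $Q$ over predictors defines the lists

$$L_Q(i,x)=\{y:\ Q(g(i,x)=y)\ge e^{-b}\},$$

each of size at most $e^b$. We *update* $Q$ on a triple $(i,x,y)$ as follows. If $y\in L_Q(i,x)$, do nothing. Otherwise multiply the weight of every $g$ with $g(i,x)=y$ by $e^b$, and renormalize.

**Lemma 3 (Short lists).** *Draw $T$ iid triples from a distribution $\nu$. Starting from $Q$, update on them in order, skipping any triple whose index $i$ has appeared before. Let $L_t$ be the lists just before draw $t$. For every fixed $Q^*$,*

$$\frac1T\sum_{t=1}^T\mathbb E\,\nu\big(y\notin L_t(i,x)\big)\le\mathbb E_{g\sim Q^*}\nu\big(g(i,x)\ne y\big)+\frac{\mathrm{KL}(Q^*\|Q)+T}{bT}+T\max_i\nu(i).$$

*Proof.* Let $r(g)$ be the number of times the weight of $g$ is multiplied. Each update at most doubles the total unnormalized weight, so $\mathbb E_Qe^{br}\le2^T$. The Donsker–Varadhan inequality then gives $b\,\mathbb E_{Q^*}r\le\mathrm{KL}(Q^*\|Q)+T$. For every $g$, a draw missed by its list is skipped, or is misclassified by $g$, or is counted in $r(g)$. Each draw is skipped with probability at most $T\max_i\nu(i)$, and draw $t$ is independent of $L_t$. Take expectations. ∎

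**Outline for Theorem 2.** We keep a list of candidate labels at every point, initially all of $\mathcal Y$. Erasure lets us aim the base learner at the examples that shorter lists do not yet cover. Almost every simulated domain then contains at most one label that is not erased, and the real sample can supply it. The few remaining labels are guessed from the current lists.

Lemma 3 turns these guesses into much shorter lists. Each round divides the logarithm of the list size by a power of $N$ and spends a fraction $O(N^{-\theta})$ of the sample. There are $O(\log\log c/\log N)$ rounds, which explains the first term in the bound.

**Outline for Theorem 3.** Points are arranged in levels. Any $k+1$ correct labels from one domain reveal the target on all lower levels, while $k$ labels reveal nothing. For part (a), we fit $K$ levels into a label set with $\log\log c=O(K\log K)$, and make each level withstand about $K^{1/\theta-1}$ domains.

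## 4 Hard Families

Both constructions use marginals $P_t$ that are uniform on disjoint finite sets $\mathcal X_t$. We write $h(x)$ for $h(P_t,x)$ when $x\in\mathcal X_t$. On all other inputs, every member of the family returns the same fixed label. Each point has a *level*, and each $h$ has a *key* $s_j(h)$ for every level $j$.

**Infinitely many classes.** Let $q_1=2^{k+1}$ and $q_{t+1}=q_t^{k+1}$. Let $\mathcal X_t=\{t\}\times(\mathbb F_{q_t}\setminus\{0\})$, and give all its points level $t$. A member of the family is a sequence of polynomials $p_t$ over $\mathbb F_{q_t}$, of degree at most $k$, such that $p_1(0)=0$ and $p_{t+1}(0)$ encodes $p_t$ under a fixed injection. Put

$$h(t,v)=p_t(v),\qquad s_t(h)=p_t(0).$$

**Finitely many classes.** For a large integer $K$, put

$$D=4k(k+1)\lceil K^{1/\theta-1}\rceil,\qquad \Delta=(1+kDK^{k+1})^K,$$

and let $q\in[\Delta^8,2\Delta^8)$ be a power of two. Choose $\mathcal W\subseteq\mathbb F_q\setminus\{0\}$ of size at least $q/2$ and divisible by $K$. Split it into $K$ equal parts, which are the levels. Let $\mathcal X_t=\{t\}\times\mathcal W$ for $t\in\mathbb F_q$.

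A member of the family is built recursively from $s_1=0\in\mathbb F_q$. Suppose the vector $s_j$ is given. For every $F\subseteq[K]$ with $|F|\le k+1$ and $\min F=j$, choose

$$p_F(t,v)=s_j+\sum_{e=1}^k\sum_{l=0}^{D-1}r_{F,e,l}\,v^et^l,$$

where the coefficients are arbitrary vectors of the same length as $s_j$. Let $s_{j+1}$ consist of $s_j$ and all these coefficients. Finally, put

$$h(t,v)=\big(p_F(t,v)\big)_{F\ni\,\mathrm{level}(v)}.$$

Every key has length at most $\Delta$, so $c_K=q^{\Delta K^{k+1}}$ classes suffice. Note that $\log\log c_K=O(K\log K)$.

## 5 Conclusion and Future Work

The learning rate of a family determines how many labels per domain are guaranteed to give a bound free of $c$. With fewer labels the dependence on $c$ can be unbounded, but it is far smaller than logarithmic.

Our bounds are sharp in $c$ and in the threshold exponent. We do not claim sharpness in $\epsilon$, $n$ or $d$, and the one-label learner is not computationally efficient. For families learnable at rate $N^{-1/2}$, Theorem 1 gives rate $N^{-1/8}$ with two labels. The best possible exponent is open.

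## Appendix A. Proof of Theorem 2

Let $M=N+1$ and

$$\delta=\frac{\log\log c}{M^\theta\log M}+M^{-\theta/4},\qquad R=M^{\theta/8},\qquad T=\lceil M^{1-2\theta}R^3\rceil.$$

Constants $C$, and terms $o(1)$ as $M\to\infty$, depend only on $n,d,\theta$. We may assume that $\delta\le1$ and that $M$ is large, since otherwise the theorem is trivial.

Fix $\mu$ and $h\in\mathcal H$, and condition on $P^1,\dots,P^M$. Call a triple $(i,x,y)$ *clean* if $y=h(i,x)$. We describe a decoder that does not depend on $\mu$ or $h$. We also describe an encoder, which knows $h$, the domains and the examples, has private randomness, and writes the message $w^*$.

### A.1 Reusing the sample

The same examples must serve many adaptive steps. We use a device similar to the soft local times of Popov and Teixeira (2015).

The seed contains independent marks $u_i$, uniform on $(0,1]$. Both parties maintain a set $U$ of used indices, initially empty, and a *clock* $\tau(i,x,y)$, initially zero. To *expose* a set $B$ of triples for time $\lambda$, increase $\tau$ by $\lambda$ on $B$. An unused index $i$ is then *hit*, and joins $U$, if $(i,z_i)$ is clean and $u_i\le\tau(i,z_i)$. Clocks will never exceed $3/4$.

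The message names the final set $U$. The decoder knows the examples and marks of these indices, and all of these examples are clean. It can therefore identify the hits of any exposure from $B$ and $\lambda$.

The *history* consists of the hit sets, the hit examples and the encoder's private draws so far. All choices will be functions of the history. By induction, given the history, the pairs $(z_i,u_i)$ with $i\notin U$ are independent. Each has its original law conditioned on the event

$$\{(i,z_i)\text{ is not clean}\}\cup\{u_i>\tau(i,z_i)\},\tag{1}$$

which has probability at least $1/4$.

For a given exposure, let $A_i=\{(x,y):(i,x,y)\in B\text{ is clean}\}$ and $\beta_i=P^i(A_i)$. Two facts hold conditionally on the history.

**(E1)** Unused indices are hit independently, with probabilities in $[\lambda\beta_i,4\lambda\beta_i]$. Given the hit set, the hit examples are independent with laws $P^i(\cdot\mid A_i)$.

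**(E2)** Consider $r$ iid draws, each of which requests at most one unused index, and requests $i$ with probability at most $\lambda\beta_i/(20r)$. The encoder can generate them from the hit set and private randomness so that, with probability at least $19/20$, every requested index is hit.

Fact (E1) follows from (1). For (E2), let an infinite sequence of draws arrive as a Poisson process of rate $r$. The events that $i$ is requested by time $20$ are independent, with probabilities at most $\lambda\beta_i$. By (E1) they can be coupled so that each implies that $i$ is hit. The encoder samples the process from its conditional law given the hit set. The $r$-th arrival time has mean $1$, so it exceeds $20$ with probability at most $1/20$. This coupling does not look at the hit examples, so their conditional laws in (E1) are unchanged.

### A.2 Rounds and steps

A *round* begins with lists $L(i,x)$ of size at most $e^a$, and empty lists $L'(i,x)$. Initially $L=\mathcal Y$ and $a=\log c$. Rounds continue while $a>\sqrt M$. For a large constant $\Gamma$, put

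$$S_0=\Gamma M^{1-\theta}+Ma^{-\theta/2},\qquad b=\frac a{2R}.$$

A round consists of *steps*. Before each step, let

$$B=\{(i,x,y):\ i\notin U,\ \ y\in L(i,x)\setminus L'(i,x),\ \ \tau(i,x,y)\le1/2\}.$$

Define $A_i$ and $\beta_i$ from $B$ as above, and let $S=\sum_i\beta_i$. Within a round, $S$ never increases. If $S\le S_0$, the encoder announces the end of the round, and both parties replace $L$ by $L\cap L'$ and $a$ by $a/R$. Otherwise they perform the following step.

**Parameters.** Indices with $\beta_i\le1/M$ contribute at most $1\le S/2$ to $S$. The other values of $\beta_i$ lie in $\lceil8/\theta\rceil$ intervals of the form $(R^{-l},R^{1-l}]$. One interval therefore gives an index set $I$ with

$$S_I:=\sum_{i\in I}\beta_i\ge S/C,\qquad \max_{i\in I}\beta_i\le R\bar\beta,\qquad\text{where }\bar\beta=S_I/|I|.$$

Let $m=\lceil(2000d/\bar\beta)^{1/\theta}\rceil$. Let $\lambda$ be the power of two with $\frac1{16}(S_0/S)^{3/2}<\lambda\le\frac18(S_0/S)^{3/2}$. Then

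$$\frac m{|I|}\le\frac\lambda{20n},\qquad m\le C\sqrt a,\qquad m\bar\beta^2\le CM^{1-2\theta},\qquad T=o(\lambda S).\tag{2}$$

For the first bound, $m/|I|\le C(M^{1-\theta}/S)^{1/\theta}\le C\Gamma^{-2}(S_0/S)^2$, and we choose $\Gamma$ large. The next two follow from $1/\bar\beta\le CM/S\le C\min\{a^{\theta/2},M^\theta\}$. The last follows from $\lambda S\ge M^{1-3\theta/2}/16$. The encoder sends $m$ and $\lambda$.

**First exposure.** Expose $B$ for time $\lambda$. Both parties define $Q$ as the law of the base learner's output on the following random data set.

1. Choose $m$ indices from $[M]$, each with $n$ slots flagged *kept* or *erased*. The choice is uniform among the $(2^nM)^m$ possible patterns.
2. For every index $i$ just hit, put $z_i$ in the first kept slot with index $i$, if there is one.
3. In every other slot with index $i$, draw $x\sim P_X^i$. Draw its label uniformly from $L(i,x)$ if the slot is kept and this list is nonempty, and uniformly from $\mathcal Y$ otherwise.

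**Second exposure.** Expose the same set $B$ for time $\lambda$ again. The encoder may send a sequence of at most $T$ indices hit in this exposure. If it does, both parties update $Q$ on the corresponding examples and add the resulting lists to $L'$.

Call the step *successful* if the contribution of $I$ to $S$ falls to at most $S_I/2$. The encoder sends a sequence exactly when some sequence, possibly empty, makes the step successful, and it sends one that does.

Each success multiplies $S$ by at most $1-1/C$, so a round has at most $C\log M$ successes. Hence $|L'(i,x)|\le Ce^b\log M\le e^{a/R}$, as the next round requires. Since $2\lambda\le1/4$, clocks stay at most $3/4$. Since $m\le|I|\le M$, a step costs $O(T\log M)$ bits.

### A.3 Control of one step

**Lemma 4.** *Given the history, each step succeeds with probability at least $1/2$.*

*Proof.* The encoder privately simulates an ideal data set. It draws $m$ uniform indices from $I$, and keeps each slot with index $i$ independently with probability $\beta_i$. Kept slots receive examples from $P^i(\cdot\mid A_i)$. The other slots receive examples from $P^i(\cdot\mid A_i^c)$ with erased labels. By Lemma 1 with $\rho=\mathbf 1_{A_i}$, the base learner's output $g$ satisfies

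$$\mathbb E\,\ell(g)\le|I|\,d\,m^{-\theta}\le\frac{S_I}{2000},\qquad\text{where }\ \ell(g)=\sum_{i\in I}P^i\big(A_i\cap\{g(i,x)\ne y\}\big).\tag{3}$$

Say that a draw requests its index if it has a kept slot. By (2), the pattern can be generated as in (E2), using the first exposure. For every hit index $i$, use $z_i$ in the first kept slot with that index, and fill all other slots with fresh draws. By (E1) the data set still has the ideal law. Let $Q^*$ be the conditional law of $g$ given the pattern, the hit set and the hit examples.

Suppose that every request is hit, and compare the data sets defining $Q^*$ and $Q$. The density ratio has a factor $(2^nM)^m$ for the pattern. Each erased slot contributes at most $1/(1-\beta_i)$. Each kept slot that is not the first for its index contributes at most $e^a/\beta_i$, because the labels in $A_i$ lie in the lists $L$. Let $J$ be the number of slots of the last kind. Then

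$$\mathrm{KL}(Q^*\|Q)\le m\log(2^nM)+\sum_{\text{kept}}\log\frac1{\beta_i}+\sum_{\text{erased}}\log\frac1{1-\beta_i}+aJ.\tag{4}$$

The two sums together have mean at most $mn\log2$. Also $J$ is at most the number of pairs of kept slots with the same index. Since $m\le|I|$, (2) gives

$$\mathbb EJ\le\left[m\binom n2+\binom m2\frac{n^2}{|I|}\right]\frac1{|I|}\sum_{i\in I}\beta_i^2\le mn^2R\bar\beta^2\le CRM^{1-2\theta}.$$

Because $m\le C\sqrt a$ and $a>\sqrt M$, the right side of (4) has mean at most $CaRM^{1-2\theta}$. By (E2), (3) and two applications of Markov's inequality, with probability at least $17/20$,

$$\mathbb E_{g\sim Q^*}\ell(g)\le S_I/100\qquad\text{and}\qquad\mathrm{KL}(Q^*\|Q)\le CaRM^{1-2\theta}.\tag{5}$$

Condition on a history in which (5) holds. Let $I'$ consist of the indices in $I$ that are still unused, and let $S'=\sum_{i\in I'}\beta_i$. If $S'\le S_I/2$, the step has already succeeded. Otherwise let $\nu$ choose $i\in I'$ with probability $\beta_i/S'$, and then $(x,y)\sim P^i(\cdot\mid A_i)$.

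Generate $T$ iid triples from $\nu$. By (2), their indices can be generated as in (E2), using the second exposure. At the first occurrence of a hit index use its real example, and otherwise use a fresh draw. By Lemma 3 and (5),

$$\mathbb E\min_{t\le T}\nu\big(y\notin L_t(i,x)\big)\le\frac2{100}+\frac CR+\frac1b+\frac T{S'}=0.02+o(1)\le0.03.$$

Thus, with probability at least $1-0.05-0.06$, every request is hit and some $L_t$ misses $\nu$-mass at most $1/2$. On this event $L_t$ was obtained by updating only on hit examples, so the encoder can send it. Adding it to $L'$ reduces the contribution of $I$ to at most $S'/2\le S_I/2$. The total failure probability is at most $0.15+0.11<1/2$. ∎

### A.4 The final predictor

After the last round, all lists have size at most $e^{\sqrt M}$. From a fresh part of the seed, draw $\lceil M^{1/4}\rceil$ uniform indices in $[M]$, and $n$ points from the marginal of each. The encoder privately draws their labels from the corresponding conditional distributions.

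If a label is clean and belongs to its list, the encoder sends its position in the list. Otherwise it sends an instruction to erase it. This costs $O(M^{3/4})$ bits. The decoder runs the base learner on the resulting data and returns its output $g$. On malformed messages it returns a fixed predictor. By Lemma 1,

$$\mathbb E\sum_iP^i\big(\text{clean},\ y\in L(i,x),\ g(i,x)\ne y\big)\le dM^{1-\theta/4}.\tag{6}$$

### A.5 Combination of bounds

There are at most $\log\log c/\log R\le C\delta M^\theta$ rounds. The values of $a$ decrease geometrically and exceed $\sqrt M$, so

$$\sum_{\text{rounds}}S_0\le C\delta M+CM^{1-\theta/4}\le C\delta M.$$

By Lemma 4, a round has in expectation at most $C$ steps with $S\in(2^lS_0,2^{l+1}S_0]$, for each $l\ge0$. Each such step has $2\lambda S\le2^{-l/2}S_0$. Hence a round has $O(\log M)$ steps in expectation, and the final clocks satisfy

$$W:=\sum_i\int_{\text{clean}}\tau\,dP^i=\sum_{\text{steps}}2\lambda S,\qquad\mathbb EW\le C\delta M.$$

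By (E1), $\mathbb E|U|\le4\,\mathbb EW\le C\delta M$.

**Errors.** Consider a clean triple with $i\notin U$ that $g$ misclassifies. There are three cases.

- Its final clock exceeds $1/2$. Such triples have total mass at most $2W$.
- Its final clock is at most $1/2$, and its label left the lists in some round. Then it was counted in $S$ at the end of that round. Such triples have total mass at most $\sum_{\text{rounds}}S_0$.
- Its label is in the final list. This case is covered by (6).

By (1), the conditional law of an unused example $z_i$ is at most $4P^i$. The draws of Section A.4 do not change this law. Adding the used indices and the examples that are not clean, and averaging over the domains, gives

$$\mathbb E\operatorname{err}(w^*)\le M\varepsilon(h)+C\delta M.$$

**Length.** Naming $U$ costs $O(\log M)+\log_2\binom M{|U|}$ bits, and $\log_2\binom Mu\le CM(u/M)^{2/3}$. By concavity the expected cost is at most $CM\delta^{2/3}$. The expected cost of the steps and the final predictor is at most

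$$C\delta M^\theta\,T\log^2M+CM^{3/4}\le C\delta M.$$

Making the message self-delimiting changes its length by a constant factor.

Lemma 2 with $\gamma=\delta^{1/3}$ now gives $\mathbb E\,\varepsilon(\hat f)\le\varepsilon(h)+C\delta^{1/3}$. The learner does not depend on $h$ or $\mu$, so the theorem follows. ∎

## Appendix B. Proof of Theorem 3

Constants here depend only on $k$ and $\theta$. We use three standard facts (Haussler, 1995; Boucheron et al., 2013). In each, $\nu$ is a probability measure and $\hat\nu$ is the empirical measure of $N$ iid draws from it.

**(F1)** For $0<\eta\le1$, a family of events of VC dimension at most $V\ge1$ has an $\eta$-cover in $L^1(\nu)$ of size at most $(C/\eta)^{CV}$.

**(F2)** If these events all lie in a fixed event of probability at most $\omega$, then $\mathbb E\sup_G|\hat\nu(G)-\nu(G)|\le C\sqrt{V\omega/N}$. This follows by symmetrization from the bound $C\sqrt{Vr}$ on the expected Rademacher supremum over $r$ points.

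**(F3)** For $r$ functions bounded by $1$, with second moments at most $v$,

$$\mathbb E\max_f|\hat\nu f-\nu f|\le C\sqrt{v\log(2r)/N}+C\log(2r)/N.$$

### B.1 Properties of the two families

Let $\sigma_j$ be the smallest size of a set $\mathcal X_t$ that contains a point of level at least $j$. Both families of Section 4 have the following properties.

**(P1)** The key $s_1$ is constant. The key $s_j(h)$ determines all earlier keys and the values of $h$ on levels below $j$.

**(P2)** If $s_j(h)\ne s_j(h')$, then in each $\mathcal X_t$ the two predictors agree on at most $k$ points of level at least $j$.

**(P3)** Each level has mass at most $\omega$ under every $P_t$. For fixed $j$ and $s$, the graphs on level $j$ of the predictors with $s_j(h)=s$ have VC dimension at most $V$. Here $(V,\omega)=(k,1)$ for the infinite family and $(V,\omega)=(kD,1/K)$ for the finite one.

**(P4)** The key $s_j$ takes at most $\exp(16\sigma_j^{1/4})$ values. In the infinite family, $\sigma_j\to\infty$.

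Property (P1) holds by construction. For (P2), suppose that $h$ and $h'$ agree on $k+1$ such points. In the infinite family they then share $p_t$. In the finite family they share $p_F(t,\cdot)$, where $F$ is the set of levels of these points. Evaluating at $v=0$ shows that they share a key of level at least $j$, and hence share $s_j$.

For (P3), fix $s_j$. Agreement with a labeled point of level $j$ is then either impossible or a linear condition $\Theta\phi=y'$. Here the matrix $\Theta$ collects the remaining coefficients, and $\phi$ is a vector of $V$ monomials. Among any $V+1$ vectors $\phi$, one is a linear combination of the others. If all $V+1$ conditions can hold together, the other $V$ imply that one, so the points are not shattered.

For (P4), use $\log q_t\le16(q_t-1)^{1/4}$ and $\Delta\log q\le8q^{1/4}\le16|\mathcal W|^{1/4}$.

### B.2 Learning with $k+1$ labels

**Lemma 5.** *Under (P1)–(P4),*

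$$\mathcal E_{k+1}(N)\le C\Big(N^{-1/(k+1)}+\min\big\{\omega,\sqrt{V\omega/N}\big\}\Big).$$

*Proof.* We use three batches of $N$ domains, which affects only the constant. Let $\nu$ be the law of $(P_X,X,Y)$. Let $G_h$ be the event that $P_X$ is one of the $P_t$ and $h$ is correct. Then $\varepsilon(h)+\nu(G_h)$ does not depend on $h$. Fix a comparator $h^*$, and put $a_j=\nu(G_{h^*},\ \text{level}\ge j)$.

**Finding a key.** Let $j_0$ be the last level with $\sigma_{j_0}\le\sqrt N$, or $j_0=1$ if there is none. Declare every key of level $j_0$ a candidate. Whenever a domain of the first batch has marginal $P_t$ and shows $k+1$ distinct points consistent with some $h$, also declare $s_j(h)$ a candidate, where $j$ is their lowest level. This key is unique by (P2). There are at most $N+\exp(16N^{1/8})$ candidates.

Let $J$ be the highest level at which the key of $h^*$ is a candidate. Fix $u>0$, and let $j$ be the last level with $a_j>u+k/\sqrt N$, if there is one. The event $a_{J+1}>u+k/\sqrt N$ requires $j>J\ge j_0$.

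If $j>j_0$, every point of level at least $j$ has mass below $1/\sqrt N$ in its domain. By Jensen's inequality, a random domain then shows $k+1$ distinct such points, all labeled by $h^*$, with probability at least $(a_j-k/\sqrt N)^{k+1}\ge u^{k+1}$. Any such domain forces $J\ge j$. Therefore

$$\mathbb E\,a_{J+1}\le\frac k{\sqrt N}+\int_0^\infty e^{-Nu^{k+1}}du\le CN^{-1/(k+1)}.$$

**Fitting one level.** For each candidate key, say of level $j$, choose a predictor with that key that maximizes empirical accuracy on level $j$. Use one example from each domain of the second batch.

The predictor chosen for $s_J(h^*)$ equals $h^*$ below level $J$. Relative to $h^*$, it loses at most $a_{J+1}$ above level $J$. By (F2), it loses at most $\min\{\omega,C\sqrt{V\omega/N}\}$ in expectation on level $J$.

**Selecting a predictor.** Return the chosen predictor with the best empirical accuracy on the third batch, again using one example per domain. Let $\mathcal G$ be the collection of events $G_h$ of the chosen predictors, so that $\log(2|\mathcal G|)\le CN^{1/8}$. It remains to bound $\mathbb E\max_{G\in\mathcal G}|\hat\nu(G)-\nu(G)|$, which we do by chaining.

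Fix $\eta\in(0,1]$. Mark level $1$, and every level at which the cumulative $\nu$-mass of the levels reaches or passes a new multiple of $\eta$. At most $1+1/\eta$ levels are marked, and every run of unmarked levels has mass at most $\eta$. For a given $h$, let $j$ be the last marked level with $\nu(G_h,\ \text{level}\ge j)\ge\eta$, or $j=1$ if there is none. Then $\nu(G_h,\ \text{level}>j)\le2\eta$.

We count the keys $s_j(h)$ that can arise for a given $j>1$. If $\sigma_j\le2k/\eta^2$, there are at most $\exp(C\eta^{-1/2})$ by (P4). Otherwise, choose one event $G_h\cap\{\text{level}\ge j\}$ for each key. These events have mass at least $\eta$, and their pairwise intersections have mass at most $\eta^2/2$ by (P2). If their masses sum to $\Sigma$, the Cauchy–Schwarz inequality gives $\Sigma^2\le\Sigma+\Sigma^2/2$. So $\Sigma\le2$, and there are at most $2/\eta$ keys.

The key fixes $G_h$ below level $j$. On level $j$, apply (F1) to the conditional measure if $\eta<\omega$, and approximate by the empty event otherwise. Thus $\mathcal G$ has a $3\eta$-cover whose size $\mathcal N_\eta\le|\mathcal G|$ satisfies

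$$\log(2\mathcal N_\eta)\le C\eta^{-1/2}+CV\log(C\omega/\eta)\,\mathbf 1\{\eta<\omega\}.\tag{7}$$

Apply (F3) to the differences between successive approximations at $\eta=2^{-l}$, for $0\le l\le\lceil\log_2N\rceil$, and to the remainder. This gives

$$\mathbb E\max_{G\in\mathcal G}|\hat\nu(G)-\nu(G)|\le C\sum_l\sqrt{\frac{2^{-l}\log(2\mathcal N_{2^{-l}})}N}+\frac{C\log(2N)\log(2|\mathcal G|)}N.$$

The last term is $O(N^{-1/2})$, and so is the part of the sum with $2^{-l}\ge\omega$. By (7), the rest of the sum is at most $C(1+\sqrt{V\omega})/\sqrt N$. It is also at most $C\sqrt{\omega\log(2|\mathcal G|)/N}\le C(\omega+N^{-7/8})$. Combining the three stages proves the lemma. ∎

For the infinite family, Lemma 5 gives $\mathcal E_{k+1}(N)\le CN^{-1/(k+1)}\le CN^{-\theta}$. For the finite family, use $\omega=1/K\le N^{-\theta}$ when $N\le K^{1/\theta}$. For larger $N$, use

$$\sqrt{V\omega/N}\le C\sqrt{K^{1/\theta-2}/N}\le CN^{-\theta}.$$

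Both families therefore satisfy A I with $n=k+1$ and a constant $d_0$ independent of $K$.

### B.3 Failure with $k$ labels

We choose $h$ at random and let it label every domain, so the best risk is zero.

**Part (a).** Choose all coefficients independently and uniformly, and let $\mu$ choose $t$ uniformly from $\mathbb F_q$. Suppose $N+1\le K^{1/\theta}$. The $N$ training domains and the test domain have distinct values of $t$, except with probability at most $K^{2/\theta}/q$.

The number of training and test points on a given level is binomial, with mean at most $kK^{1/\theta-1}\le D/(4(k+1))$. By the Chernoff bound, every level receives at most $D/(k+1)$ points, except with probability at most $K(e/4)^{4K}$.

Condition on points for which both events hold. Each $p_F$ is then evaluated at no more than $D$ values of $t$, with at most $k$ distinct nonzero values of $v$ for each. By polynomial interpolation in $t$ and then in $v$, its values at the distinct points are independent and uniform given $s_{\min F}$.

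Apply this successively for $\min F=1,\dots,K$. It follows that all evaluations of all the polynomials are independent and uniform. The test label is thus independent of the training data, and is uniform on at least $q$ values. Every learner has expected risk $1-o(1)$ as $K\to\infty$.

Finally, $\log\log c_K\le CK\log K$. For large $c$ we may therefore take $K$ of order $\Lambda(c)$ with $c_K\le c$, and leave the remaining classes unused.

**Part (b).** Choose the nonconstant coefficients of every $p_t$ independently and uniformly. Let $\mu$ choose $t$ uniformly from $\{r+1,\dots,2r\}$. The $N+1$ domains are distinct, except with probability at most $(N+1)^2/r$.

Given $p_1,\dots,p_{t-1}$, the values of $p_t$ at any $k$ distinct nonzero points are independent and uniform. When the domains are distinct, the test label is therefore uniform and independent of the training data. Every learner has expected risk at least $1-(N+1)^2/r-1/q_r$. Letting $r\to\infty$ gives $\mathcal E_k(N)=1$. ∎
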